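\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qed{\hfill$\Diamond$\par\medskip}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\proof{\noindent{\bf Proof:} }
\def\eqdef{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large The Value of Adaptive Caching, Measured in Cache Slots,\\
under Semi-Markov Modulated Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When requests are modulated by a finite-state semi-Markov process, storing the
most popular documents is known to be asymptotically optimal among online
policies without prefetching. We ask how many extra slots this static rule needs
in order to be at least as good as every such policy with $x$ slots, for a given
modulating process and all document popularities. The number is bounded in $x$
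if and only if all holding times have finite variance, and we find its exact
limit, which is an upper bound for every $x$. Under Markov modulation, the limit
is the value of a transportation problem for mean hitting times and lies between
Kemeny's constant and twice that constant. For infinite variance we find the
exact asymptotic growth, which is of order $x^{2-\beta}$ for power tails of index
$1<\beta<2$. Under Markov modulation we also compute, for all $x$ above an
explicit threshold, the exact worst-case ratio of the static and optimal fault
probabilities.

\vspace{12pt}\noindent{\bf Keywords:} Web caching, cache fault probability,
resource augmentation, semi-Markov processes, Kemeny's constant, long-range
dependence
\end{abstract}

\section{Introduction}
\label{sec:intro}

An operator who wants fewer cache faults can install more memory, or can use a
replacement algorithm that follows the changes in demand. To compare the two
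options, it is useful to express the benefit of the second in the units of the
first. For independent, identically distributed requests and documents of equal
size this benefit is zero, since the {\it static frequency} rule, which
permanently stores the most popular documents, is optimal \cite{COD73,OBAM03}.

Jelenkovi\'c and Radovanovi\'c \cite{JR09} studied correlated requests whose
popularities are modulated by a finite-state semi-Markov process. They proved
that, for fixed popularities, the ratio of the static fault probability to the
optimal one tends to one as the cache size $x$ grows. This holds equally for
Markov and for long-range dependent (LRD) modulation. A related insensitivity of
the Least-Recently-Used rule, and the cache sizes at which it sets in, were
analyzed in \cite{JR04,JRS06}. In terms of memory, the theorem of \cite{JR09}
says that, for a fixed Zipf's law, adaptivity is worth $o(x)$ slots.

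Bounds that hold for every cache size were later obtained from hazard rates by
Panigrahy et al.\ \cite{PNNT}, including the Markov modulated case, and from
stochastic intensities by Carrasco et al.\ \cite{CFP}. These bounds let the
cache exchange its whole content at any moment. For policies that store a
document only when it is requested, they can overestimate the optimal hit
probability by a factor close to the number of modulating states; see
Remark~(iii) below. Work on Markov paging \cite{KPR00,LPR99,PV25} seeks
efficient adaptive policies within a constant factor of the optimum, and
\cite{KPR00} uses commute times for this purpose. Comparing algorithms with
different amounts of memory goes back to Sleator and Tarjan \cite{ST85}.

In this paper we fix the modulating process and study the least number $W(x)$ of
extra slots with which the static rule matches every online policy without
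prefetching that has $x$ slots, whatever the popularities. We are not aware of
earlier work on this quantity. Our main result, Theorem~\ref{th:main} in
Section~\ref{sec:main}, shows that it separates short-range from long-range
dependence. If the holding times have finite variances, then $W(x)\le\kappa$ for
all $x$ and $W(x)\to\kappa$, for a constant $\kappa$ that we identify. For
example, for a two-state Markov chain, $\kappa$ is the mean number of requests
in the shorter of the two phases. If some variance is infinite, then $W(x)$ is
asymptotic to an explicit unbounded function. Section~\ref{sec:concl} gives a
sharp non-asymptotic form of the theorem of \cite{JR09} for Markov modulation,
and extends the upper bounds to unequal retrieval costs and bounded sizes.

The proofs are based on the sum of the hit probabilities of individual
documents. For independent requests this sum equals the cache size, a fact used,
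e.g., in \cite{DMT16}. We show that under modulation it exceeds the cache size
by the reward of a finite-dimensional control problem, and that this reward has
sharp bounds that do not involve the popularities.

\section{Modeling the request process and its memory}
\label{sec:model}

We use the request model of \cite{JR09}. Let $J=\{J_t\}$ be a stationary,
ergodic, right-continuous semi-Markov process on $\{1,\dots,M\}$,
$2\le M<\infty$, with jump epochs $\dots<T_0\le0<T_1<\dots$. The embedded chain
$\zeta_j\eqdef J_{T_j}$ is irreducible, with transition matrix $\{p_{rs}\}$ and
invariant law $\nu$. The holding time $H_r$ in state $r$ is positive and has
finite mean $\mu_r$. With $\mu\eqdef\sum_r\nu_r\mu_r$, the law of $J_t$ is
$\pi_r=\nu_r\mu_r/\mu$, and we put $\pi_*\eqdef\min_r\pi_r$. Let $A_r$ have the
equilibrium density $\Pr[H_r>t]/\mu_r$, $t>0$. When $J$ is a continuous-time
Markov chain, $m_{rs}$ denotes the mean time to reach $s$ from $r$, with
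$m_{rr}=0$.

Requests occur at the points $\{\tau_n\}$ of a unit rate Poisson process that is
independent of $J$. We take the version with $\tau_0=0$, so that
$X_n\eqdef J_{\tau_n}$, $n\in{\mathbb Z}$, is stationary and ergodic, and write
${\cal F}_n\eqdef\sigma(X_k,k\le n)$. A {\it kernel} is a family of $M$
probability mass functions $q^{(r)}$ on a finite or countable set of documents.
Given $J$ and $\{\tau_n\}$, the requests $R_1,R_2,\dots$ are independent and
$R_n$ has law $q^{(X_n)}$. The marginal popularities
$q_i\eqdef\sum_r\pi_rq_i^{(r)}$ are positive and ordered as
$q_1\ge q_2\ge\dots$.

For vectors in ${\mathbb R}^M$, $|\cdot|$ is the $\ell^1$ norm, inequalities are
coordinatewise, $e_r$ is the $r$th unit vector and ${\bf 1}=\sum_re_r$. Let
$\Delta_x\eqdef\{y\ge0:|y|=x\}$, and define
\[
\chi_r\eqdef\frac{e_r}{\pi_r}-{\bf 1},\qquad \xi_n\eqdef\chi_{X_n},\qquad
v_i(r)\eqdef\frac{\pi_rq_i^{(r)}}{q_i}.
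\]
Thus $\E\xi_n=0$, and $v_i\in\Delta_1$ is the law of the state given that
document $i$ is requested. In particular, $\sum_iq_iv_i=\pi$.

We need two technical lemmas. Both rest on the standard device of solving a
Poisson equation; the first is an instance of Gordin's decomposition
\cite{GO69}. It introduces a vector $g$ that measures how much more than its
stationary share of time each state is expected to receive, given the past.

\begin{lemma}
\label{lem:g}
Assume that $\E H_r^2<\infty$ for all $r$. Then the limits
\begin{equation}
\label{eq:g}
g(s)\eqdef\lim_{a\downarrow0}\int_0^\infty e^{-at}
\left(\frac{\Pr[J_t=s\,|\,{\cal F}_0]}{\pi_s}-1\right)dt,\qquad 1\le s\le M,
\end{equation}
exist in $L^1$. If $g_n$ denotes $g$ shifted by $n$ requests, then
\begin{equation}
\label{eq:poisson}
\E[\xi_n+g_n\,|\,{\cal F}_{n-1}]=g_{n-1}.
\end{equation}
The matrix $\Gamma_{rs}\eqdef\E[g(s)\,|\,X_0=r]$ satisfies $v^T\Gamma v\ge0$ for
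all $v\in{\mathbb R}^M$. If $J$ is a Markov chain, then
$g(s)=\Gamma_{ss}-m_{X_0s}$.
\end{lemma}

For $j\ge1$, call $[T_j,T_{j+1})$ the $j$th sojourn, and let $N_j$ be the number
of requests in it. Let ${\cal H}_j$ be the history of $J$, its jump epochs and
the requests up to time $T_j$, together with any independent randomization.

\begin{lemma}
\label{lem:avg}
Let $\sum_r\nu_rf(r)=0$. There is $b_f<\infty$, depending only on $f$ and the law
of $J$, such that every uniformly bounded, $\{{\cal H}_j\}$-adapted real sequence
with $|U_{j+1}-U_j|\le N_j$ satisfies
\[
\limsup_{\ell\to\infty}\frac1\ell\Big|\sum_{j=1}^{\ell}\E[U_jf(\zeta_j)]\Big|
\le b_f.
\]
\end{lemma}

The proofs of both lemmas are in Section~\ref{sec:proofs}.

\section{Caching policies and the value of adaptivity}
\label{sec:main}

Consider a cache with $x$ slots and more than $x$ documents of unit size. Let
${\cal C}_n$ be its content after the $n$th request, with ${\cal C}_0$
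deterministic. A {\it policy} satisfies
\[
|{\cal C}_n|=x,\qquad {\cal C}_n\subset{\cal C}_{n-1}\cup\{R_n\},
\]
so replacements are optional and there is no prefetching. We require
${\cal C}_n$ to be measurable with respect to the $\sigma$-field ${\cal G}_n$
generated by ${\cal F}_n$, $R_1,\dots,R_n$ and an independent randomization.
Hence a policy may observe the states $X_k$, $k\le n$. The policies that we
construct use only the requests and the randomization, so all our results also
hold when the states are hidden.

The fault probability of a policy is $\limsup_nF_n$, where
$F_n\eqdef n^{-1}\sum_{k=1}^n\Pr[R_k\notin{\cal C}_{k-1}]$, and $P^*(x)$ is its
infimum over all policies. The static frequency rule has fault probability
$P_s(x)=\sum_{i>x}q_i$. We interpolate $P_s$ linearly between integers, which
gives the continuous, convex, nonincreasing function
\begin{equation}
\label{eq:Ps}
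P_s(y)=\min\Big\{\sum_iq_i(1-h_i):\ 0\le h_i\le1,\ \sum_ih_i\le y\Big\},
\qquad y\ge0.
\end{equation}
The quantity of interest is
\[
W(x)\eqdef\inf\{w\ge0:\ P_s(x+w)\le P^*(x)\ \text{for every kernel}\}.
\]

When the holding times have finite variances, define
\begin{equation}
\label{eq:kappa}
\kappa\eqdef\E g(X_0)-\inf_S\E g(S),
\end{equation}
where the infimum is over all couplings of $g$ with a random state $S$ of law
$\pi$. Note that $0\le\kappa<\infty$. In all cases, define
\[
\varphi_r(z)\eqdef\E\min(A_r,z),\qquad
\Phi(x)\eqdef\max_{y\in\Delta_x}\sum_{r=1}^M\varphi_r(x-y(r)).
\]

\begin{theorem}
\label{th:main}
Consider the request process of Section~\ref{sec:model}.

(a) If $\E H_r^2<\infty$ for all $r$, then $W(x)\le\kappa$ for every $x\ge1$, and
$W(x)\to\kappa$ as $x\to\infty$.

(b) If $\E H_r^2=\infty$ for some $r$, then $\Phi(x)\to\infty$ and
$W(x)\sim\Phi(x)$ as $x\to\infty$. Moreover, $W(x)\le\Phi(x)+b$ for every
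$x\ge1$, where $b<\infty$ depends only on the law of $J$.
\end{theorem}

\noindent{\bf Remarks:} (i) If $J$ is a Markov chain, Lemma~\ref{lem:g} gives
\[
\kappa=\max\Big\{\sum_{r,s}\gamma_{rs}m_{rs}:\ \gamma\ge0,\
\sum_s\gamma_{rs}=\pi_r,\ \sum_r\gamma_{rs}=\pi_s\Big\}.
\]
The independent coupling yields Kemeny's constant
$K=\sum_{r,s}\pi_r\pi_sm_{rs}$ \cite{KS60}. Together with
$m_{rs}\le\sum_u\pi_u(m_{ru}+m_{us})$, this shows that $K\le\kappa\le2K$. For two
states, $\kappa=\min(m_{12},m_{21})$.

(ii) Suppose that $t^{\beta}\Pr[H_r>t]\to c_r<\infty$ for all $r$, with
$1<\beta<2$ and $\max_rc_r>0$. This is the usual LRD model with Hurst parameter
$(3-\beta)/2$. Integrating the tails twice gives
\[
W(x)\sim\frac{x^{2-\beta}}{(\beta-1)(2-\beta)}\,
\max_{y\in\Delta_1}\sum_r\frac{c_r}{\mu_r}(1-y(r))^{2-\beta}.
\]

(iii) For the kernel in the proof of Lemma~\ref{lem:red}(b) below, the hazard
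rate bound on the hit probability, formula (26) of \cite{PNNT}, is asymptotic to
$Mx/D$ as $D\to\infty$. Part (a) gives the bound $(x+\kappa)/D$. The hazard rate
bound also covers prefetching, and it can be the better one for small caches.

\medskip
We first remove the popularities from the problem. Call a
$\{{\cal G}_n\}$-adapted process $Y_n\in\Delta_x$ {\it admissible} if
$Y_n\le Y_{n-1}+v_{R_n}$. In that case
\begin{equation}
\label{eq:o}
Y_n-Y_{n-1}=v_{R_n}-o_n\quad\text{for some } o_n\in\Delta_1,
\end{equation}
so each coordinate changes by at most one per request. A {\it slot rule} is an
integer-valued process $Y_n\in\Delta_x$ such that $Y_0$ is deterministic, $Y_n$
is a function of $X_1,\dots,X_n$ and an independent randomization, and every
increment has the form $e_{X_n}-e_s$, possibly with $s=X_n$. A slot rule is
admissible for any kernel whose $M$ laws have disjoint supports. The {\it gain}
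of $Y$ is
\[
G_n(Y)\eqdef\frac1n\sum_{k=1}^n\E\ip{Y_{k-1}}{\xi_k}
=\frac1n\sum_{k=1}^n\E\left[\frac{Y_{k-1}(X_k)}{\pi_{X_k}}\right]-x.
\]

\begin{lemma}
\label{lem:red}
(a) For every kernel and policy, $Y_n=\sum_{i\in{\cal C}_n}v_i$ is admissible and
$F_n\ge P_s(x+G_n(Y))$.

(b) For every slot rule, $W(x)\ge\liminf_nG_n(Y)$.
\end{lemma}

\proof (a) Admissibility is immediate. The hit probability of document $i$ over
the first $n$ requests is
\[
h_{i,n}\eqdef\frac1{nq_i}\sum_{k=1}^n\Pr[R_k=i,\ i\in{\cal C}_{k-1}]\in[0,1].
\]
Since $\Pr[R_k=i\,|\,{\cal G}_{k-1},X_k]=q_iv_i(X_k)/\pi_{X_k}$, we have
\begin{equation}
\label{eq:cons}
\sum_ih_{i,n}=x+G_n(Y).
\end{equation}
Now use $F_n=\sum_iq_i(1-h_{i,n})$ and (\ref{eq:Ps}).

(b) Let $D>x/\pi_*$. Take $M$ disjoint classes of documents, the $r$th of size
$D_r=\lceil\pi_rD\rceil$, and let $q^{(r)}$ be uniform on class $r$. Then $R_n$
reveals $X_n$. Also $q_i\le1/D$, so that $1-P_s(x+w)\le(x+w)/D$.

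Maintain a list of $x$ entries, of which $Y_n(r)$ are documents of class $r$.
Initially the entries are distinct. When $Y_n-Y_{n-1}=e_{X_n}-e_s\ne0$, overwrite
the first entry of class $s$ with $R_n$, even if this creates a duplicate. A
policy can keep all listed documents in the cache: when an uncached document
enters the list, at most $x-1$ others are listed, so an unlisted document can be
evicted.

Condition on the states and the randomization, and put $r=X_k$, $y=Y_{k-1}(r)$.
The $y$ entries of class $r$ are distinct initial documents or requests with
distinct indices smaller than $k$. Thus $R_k$ equals any one of them with
probability $1/D_r$, and any two of them with probability at most $1/D_r^2$. By
Bonferroni's inequality, the conditional probability of a hit is at least
\[
\frac y{D_r}-\frac{y^2}{2D_r^2}\ge\frac y{\pi_rD}-\frac{2x^2}{(\pi_*D)^2}.
\]
Therefore $P_s(x+w)\le P^*(x)$ implies
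$w\ge\liminf_nG_n(Y)-2x^2/(\pi_*^2D)$. Let $D\to\infty$. \qed

Both of our slot rules start from an integer target $y^*\in\Delta_x$ and use the
following {\it restoring step}. If $Y_{n-1}(X_n)<y^*(X_n)$, move one unit to
coordinate $X_n$ from a coordinate $s$ with $Y_{n-1}(s)>y^*(s)$; otherwise do
nothing. This step increases none of the {\it deficits}
$d_n(r)\eqdef(y^*(r)-Y_n(r))^+$, and it reduces the deficit of $X_n$ by one if
that deficit is positive.

\medskip
\noindent{\bf Proof of Theorem~\ref{th:main}(a):} Let $Y$ be admissible. Given
${\cal F}_{k-1}$, the earlier requests and the randomization are independent of
the sequence of states, so (\ref{eq:poisson}) also holds with the filtration
$\{{\cal G}_n\}$. Hence
$\E\ip{Y_{k-1}}{\xi_k}=\E\ip{Y_{k-1}}{g_{k-1}-g_k}$, and summation by parts gives,
for fixed $x$,
\begin{equation}
\label{eq:parts}
G_n(Y)=\frac1n\sum_{k=1}^n\E\ip{Y_k-Y_{k-1}}{g_k}+O(1/n).
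\end{equation}

{\it Upper bound.} We treat the two terms in (\ref{eq:o}) separately. By
Lemma~\ref{lem:g}, the function $v\mapsto v^T\Gamma v$ is convex. Since $R_k$ and
$g_k$ are independent given $X_k$, Jensen's inequality yields
\begin{equation}
\label{eq:in}
\E\ip{v_{R_k}}{g_k}=\sum_iq_i\,v_i^T\Gamma v_i
\le\sum_iq_i\sum_rv_i(r)\Gamma_{rr}=\sum_r\pi_r\Gamma_{rr}=\E g(X_0).
\end{equation}
Next, let $I$ be independent and uniform on $\{1,\dots,n\}$, and draw a state $S$
from the probability vector $o_I$. By (\ref{eq:o}), the law of $S$ is
$\pi-\E[Y_n-Y_0]/n$. We can therefore give $S$ the law $\pi$ by changing it on an
event of probability at most $x/n$. As $g_I$ has the law of the integrable
vector $g$,
\begin{equation}
\label{eq:out}
\frac1n\sum_{k=1}^n\E\ip{o_k}{g_k}=\E g_I(S)\ge\E g(X_0)-\kappa-o(1).
\end{equation}
Combining (\ref{eq:parts})--(\ref{eq:out}), we obtain
\begin{equation}
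\label{eq:upa}
\limsup_{n\to\infty}G_n(Y)\le\kappa\quad\text{for every admissible }Y,
\end{equation}
and Lemma~\ref{lem:red}(a) gives $W(x)\le\kappa$.

{\it Lower bound.} Fix $\epsilon>0$. On an extension of the probability space,
choose $S$ of law $\pi$ with $\E[g(X_0)-g(S)]>\kappa-\epsilon$. By martingale
convergence, there is $L$ such that
$\bar g\eqdef\E[g\,|\,X_{-L+1},\dots,X_0]$ satisfies $\E|g-\bar g|<\epsilon$.
Using independent uniform variables, draw $S_n$ from the conditional law of $S$
given $(X_{-L+1},\dots,X_0)$, evaluated at $(X_{n-L+1},\dots,X_n)$. The sequence
$(X_n,S_n)$ is stationary and ergodic, $S_n$ has law $\pi$, and
$\E g_n(S_n)=\E\bar g(S)$. Thus
\begin{equation}
\label{eq:near}
\E[g_n(X_n)-g_n(S_n)]>\kappa-2\epsilon.
\end{equation}

For $x\ge2M$, let $l=\lfloor x/(2M)\rfloor$ and choose a target with
$y^*(r)\ge2l$ for all $r$. The rule is idle during the first $L$ requests and
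then works in blocks of $l$ requests. If all coordinates of $Y$ are at least $l$
at the start of a block, the block is {\it active}, and the rule uses the
increments $e_{X_n}-e_{S_n}$ throughout it. No coordinate becomes negative. In
any other block, the rule takes restoring steps.

For each block, let $\theta=|\sum(e_{X_n}-\pi)|+|\sum(e_{S_n}-\pi)|$, with sums
over that block. An active block increases the total deficit by at most
$\theta$. At the start of an inactive block some coordinate has deficit greater
than $l$, so the block reduces the total deficit by at least $\pi_*l-\theta$. The
total deficit starts at zero and is nonnegative. Consequently, among any number
of initial blocks, the expected fraction of inactive ones is at most
$\delta_x\eqdef\E\theta/(\pi_*l)$. By the mean ergodic theorem, $\delta_x\to0$ as
$x\to\infty$.

The quantity $\ip{Y_k-Y_{k-1}}{g_k}$ equals $g_k(X_k)-g_k(S_k)$ in active blocks
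and differs from it by at most $2|g_k|$ elsewhere. By Lemma~\ref{lem:red}(b),
(\ref{eq:parts}) and (\ref{eq:near}), for every $t>0$,
\[
W(x)\ge\kappa-2\epsilon-2t\delta_x-2\E\big[|g|\,1[|g|>t]\big].
\]
Let $x\to\infty$, then $t\to\infty$, and finally $\epsilon\to0$. \qed

\noindent{\bf Proof of Theorem~\ref{th:main}(b):} Since $M\ge2$, we have
$\Phi(x)\ge\max_r\varphi_r(x)$. This tends to infinity because
$\E A_r=\E H_r^2/(2\mu_r)=\infty$ for some $r$. Below, the constants $b_1,b_2$
depend only on the law of $J$.

The proof in \cite{JR09} looks at the cache at regeneration times. In a similar
spirit, let $Y^j$ be the value of an admissible process $Y$ at time $T_j$, and
define the gain due to changes within the $j$th sojourn by
\[
B_j\eqdef\frac1{\pi_{\zeta_j}}\sum_{k:\,T_j\le\tau_k<T_{j+1}}
\big(Y_{k-1}(\zeta_j)-Y^j(\zeta_j)\big).
\]
The sum of $\ip{Y_{k-1}}{\xi_k}$ over this sojourn is
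$B_j+N_j\ip{Y^j}{\chi_{\zeta_j}}$.

Put $\ell=\lfloor n/\mu\rfloor$, and let $N_0$ be the number of requests in
$(0,T_1)$. The indices of the requests in sojourns $1,\dots,\ell$ form a set
whose symmetric difference with $\{1,\dots,n\}$ has at most
$2\min(N_0,n)+|N_1+\dots+N_\ell-n|$ elements. This number has mean $o(n)$, since
$N_0<\infty$ a.s.\ and $(N_1+\dots+N_\ell)/\ell\to\mu$ in $L^1$. As
$|\ip{Y_{k-1}}{\xi_k}|\le x/\pi_*$ and $\E[N_j|{\cal H}_j]=\mu_{\zeta_j}$,
\[
nG_n(Y)=\sum_{j=1}^\ell\E B_j+
\sum_{j=1}^\ell\E\ip{Y^j}{\mu_{\zeta_j}\chi_{\zeta_j}}+o(n).
\]
For each $s$, apply Lemma~\ref{lem:avg} with $U_j=Y^j(s)$ and
$f(r)=\mu_r\chi_r(s)$. This gives
\begin{equation}
\label{eq:soj}
\limsup_{n\to\infty}\Big|G_n(Y)-\frac1{\mu\ell}\sum_{j=1}^\ell\E B_j\Big|\le b_1.
\end{equation}

Let $\Pi$ be a unit rate Poisson counting process independent of $A_r$, and let
$\psi_r(z)\eqdef\E\min(\Pi(A_r),z)$. On $\{\zeta_j=r\}$, for $z\ge0$,
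\begin{equation}
\label{eq:psi}
\E\Big[\sum_{i=0}^{N_j-1}\min(i,z)\,\Big|\,{\cal H}_j\Big]
=\int_0^\infty\Pr[H_r>t]\,\E\min(\Pi(t),z)\,dt=\mu_r\psi_r(z).
\end{equation}
Both $\varphi_r$ and $\psi_r$ are nondecreasing and $1$-Lipschitz. With
$u=\min(t,z)$, we have $\min(\Pi(t),z)\ge u-|\Pi(u)-u|$ and
$\E|\Pi(u)-u|\le\sqrt u$. Together with Jensen's inequality, this shows that
\begin{equation}
\label{eq:psiphi}
\varphi_r(z)-\sqrt{\varphi_r(z)}\le\psi_r(z)\le\varphi_r(z).
\end{equation}

{\it Upper bound.} After $i$ requests of the $j$th sojourn, coordinate
$r=\zeta_j$ has grown by at most $\min(i,x-Y^j(r))$. By (\ref{eq:psi}),
(\ref{eq:psiphi}) and $\mu_r/\pi_r=\mu/\nu_r$,
\[
\frac1\mu\E[B_j|{\cal H}_j]\le\sum_r\frac{1[\zeta_j=r]}{\nu_r}\varphi_r(x-Y^j(r))
\le\Phi(x)+\sum_r\Big(\frac{1[\zeta_j=r]}{\nu_r}-1\Big)\varphi_r(x-Y^j(r)).
\]
Lemma~\ref{lem:avg}, with $U_j=\varphi_r(x-Y^j(r))$, bounds the long-run average
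expectation of the last sum by a constant $b_2$. Hence, with $b=b_1+b_2$,
\begin{equation}
\label{eq:upb}
\limsup_{n\to\infty}G_n(Y)\le\Phi(x)+b\quad\text{for every admissible }Y,
\end{equation}
and $W(x)\le\Phi(x)+b$ by Lemma~\ref{lem:red}(a).

{\it Lower bound.} By ergodicity and $M\ge2$, we can fix $L$ with
$\Pr[X_1=\dots=X_L]<\pi_*/2$. Call an index $n$ {\it long} if
$X_{n-L+1}=\dots=X_n$. Choose the target $y^*$ within one, in every coordinate,
of a maximizer in the definition of $\Phi(x)$. The rule is idle for $n<L$. At a
long index $n\ge L$, it moves one unit to coordinate $X_n$ from another positive
coordinate, unless $Y_{n-1}(X_n)=x$. At all other indices $n\ge L$, it takes a
restoring step.

We first bound the deficits uniformly in $x$ by Loynes' construction
\cite{LO62}. Let
\[
\eta_n(r)\eqdef1[n\text{ is long}]-1[n\text{ is not long},\ X_n=r].
\]
Then $d_n(r)\le(d_{n-1}(r)+\eta_n(r))^+$ and $d_0(r)=0$. The sequence $\eta_n(r)$
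is stationary and ergodic, and its mean is negative by the choice of $L$.
Therefore
\[
Z_n\eqdef\sum_r\ \sup_{i\ge0}\sum_{k=n-i+1}^n\eta_k(r)
\]
is stationary, is a.s.\ finite, and does not depend on $x$. It dominates
$\sum_rd_n(r)$, so $Y_n(r)\le y^*(r)+Z_n$ for all $r$.

Let $Z^j=Z_k$ when $\tau_k<T_j\le\tau_{k+1}$, and let $V_k$ be the number of jump
epochs in $(\tau_k,\tau_{k+1}]$. The sequence $(Z_k,V_k)$ is stationary and
$\E V_0=1/\mu$, so $\delta(z)\eqdef\E[V_01[Z_0>z]]\to0$ as $z\to\infty$. The
expected number of epochs $T_j\in(0,\tau_n]$ with $Z^j>z$ is $n\delta(z)$. The
total number of epochs in $(0,\tau_n]$ is a.s.\ asymptotic to $\ell$. By bounded
convergence, the expected number of $j\le\ell$ with $T_j>\tau_n$ is then
$o(\ell)$, and
\begin{equation}
\label{eq:tight}
\limsup_{n\to\infty}\frac1\ell\sum_{j=1}^\ell\Pr[Z^j>z]\le\mu\delta(z).
\end{equation}

During a sojourn in state $r$, coordinate $r$ never decreases, and all requests
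from the $L$th one onward have long indices. So after $i$ requests this
coordinate has grown by at least $\min(i,x-Y^j(r))-L$. By (\ref{eq:psi}), on
$\{\zeta_j=r\}$,
\[
\frac{\nu_r}\mu\E[B_j|{\cal H}_j]\ge\psi_r(x-Y^j(r))-L
\ge\psi_r(x-y^*(r))\,1[Z^j\le z]-z-L.
\]
We average over $j$, using $\ell^{-1}\sum_{j\le\ell}\Pr[\zeta_j=r]\to\nu_r$ and
(\ref{eq:tight}). Then (\ref{eq:soj}) and Lemma~\ref{lem:red}(b) give
\[
W(x)\ge\Big(1-\frac{\mu\delta(z)}{\min_r\nu_r}\Big)\sum_r\psi_r(x-y^*(r))
-M(z+L)-b_1.
\]
By (\ref{eq:psiphi}), the last sum lies between $\Phi(x)-M-\sqrt{M\Phi(x)}$ and
$\Phi(x)$. Divide by $\Phi(x)$, let $x\to\infty$ and then $z\to\infty$. This
gives $\liminf_xW(x)/\Phi(x)\ge1$ and completes the proof. \qed

\section{Extensions and concluding remarks}
\label{sec:concl}

The same method also compares the static and optimal policies at equal cache
sizes. For a Markov chain $J$, let
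\[
\rho\eqdef\max\frac{m_{r_1r_2}+m_{r_2r_3}+\dots+m_{r_kr_1}}k,
\]
where the maximum is over all $k\ge2$ and all distinct states $r_1,\dots,r_k$.
The next result shows that, in this case, the convergence proved in \cite{JR09}
is uniform over the popularities, and it identifies the worst case exactly.

\begin{theorem}
\label{th:ratio}
Let $J$ be a continuous-time Markov chain. For every kernel and every $x\ge1$,
\begin{equation}
\label{eq:ratio}
P_s(x)\le(1+\rho\,q_{x+1})P^*(x).
\end{equation}
For every integer $x\ge1/\pi_*$,
\[
\max_{\rm kernels}\frac{P_s(x)}{P^*(x)}=1+\frac{\rho}{x+1}.
\]
\end{theorem}

\proof Let $r_1,\dots,r_k$ be a maximizing cycle. We use the usual construction
of a max-plus eigenvector \cite{BCOQ}. Give each step $r\to s$ the weight
$m_{rs}-\rho$, and let $c_s$ be the largest weight of a walk of positive length
from $r_1$ to $s$. No closed walk has positive weight, so $c_s$ is finite,
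$c_{r_1}=0$, and $c_s=\max_u(c_u+m_{us})-\rho$. This equation and
$m_{us}\le m_{ur}+m_{rs}$ imply
\[
m_{rs}-\rho\le c_s-c_r\le m_{rs}\quad\text{for all }r,s.
\]
Thus $\tilde g_n(s)\eqdef c_s-c_{X_n}-m_{X_ns}$ lies in $[-\rho,0]$.

By Lemma~\ref{lem:g}, $g_n-\tilde g_n$ is a constant vector plus a multiple of
${\bf 1}$. In (\ref{eq:parts}), the contribution of the former telescopes and
that of the latter vanishes, so we may replace $g$ by $\tilde g$. For
$Y_n=\sum_{i\in{\cal C}_n}v_i$, an increment is zero at a hit and is a difference
of two probability vectors at a fault. Hence $G_n(Y)\le\rho F_n+O(1/n)$. By
Lemma~\ref{lem:red}(a) and the convexity of $P_s$,
\[
F_n\ge P_s(x)-q_{x+1}G_n(Y)\ge P_s(x)-\rho\,q_{x+1}F_n-O(1/n).
\]
This proves (\ref{eq:ratio}). Since $q_{x+1}\le1/(x+1)$, it remains to find a
kernel that attains the ratio $1+\rho/(x+1)$.

Let $x\ge1/\pi_*$, so that $x\ge M$, and take $x+1$ documents. Document $s\le M$
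is requested only in state $s$, where it has probability $1/((x+1)\pi_s)$. In
each state, the remaining probability is divided equally among documents
$M+1,\dots,x+1$. All marginal popularities, and also $P_s(x)$, equal $1/(x+1)$.

Consider the policy whose single uncached document runs cyclically through
$r_1,\dots,r_k$: at a fault for $r_j$ it evicts $r_{j+1}$, where $r_{k+1}=r_1$.
At that moment $J$ is in state $r_j$, and it reaches $s=r_{j+1}$ after mean time
$m_{r_js}$. The requests for document $s$ form a renewal process of rate
$1/(x+1)$, and all of them occur in state $s$. By the strong Markov property, the
next fault therefore takes a further mean time $x+1$. A full round has $k$ faults
and mean duration $k(x+1+\rho)$, so the fault probability is $1/(x+1+\rho)$.
\qed

Unequal costs and sizes were treated asymptotically in \cite{JR09}, for bounded
costs, and for finitely many sizes with long-tailed popularities. Our upper
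bounds need only bounded sizes. Let document $i$ have size $\sigma_i\in(0,1]$ and
retrieval cost $f_i\ge0$, with $\sum_iq_if_i<\infty$. A policy now satisfies
$\sum_{i\in{\cal C}_n}\sigma_i\le x$ and
${\cal C}_n\subset{\cal C}_{n-1}\cup\{R_n\}$, and it pays $f_i$ at each fault for
document $i$.

\begin{theorem}
\label{th:sizes}
In this setting, assume that the documents are enumerated so that
$q_if_i/\sigma_i$, rather than $q_i$, is nonincreasing. Let $w=\kappa$ in case
(a) of Theorem~\ref{th:main}, and $w=\Phi(x)+b$ in case (b). Let $k$ be the
smallest index with $\sigma_1+\dots+\sigma_k\ge x+w$. Then the static rule that
stores documents $1,\dots,k$, or all documents if there is no such $k$, uses less
than $x+w+1$ units of memory. Its long-run average cost is at most that of any
policy with $x$ units.
\end{theorem}

\proof The memory bound is clear, and we may assume that $k$ exists. Given a
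policy, let $Y_n'=\sum_{i\in{\cal C}_n}\sigma_iv_i$. Then $|Y_n'|\le x$ and
$Y_n'\le Y_{n-1}'+v_{R_n}$. Choose $Y_0\ge Y_0'$ in $\Delta_x$, and let $Y_n$ be
the point of $\Delta_x$ on the segment from $Y_n'$ to $Y_{n-1}+v_{R_n}$. By
induction, $Y_n'\le Y_n\le Y_{n-1}+v_{R_n}$, so $Y$ is admissible. The calculation
that led to (\ref{eq:cons}) gives $\sum_i\sigma_ih_{i,n}\le x+G_n(Y)$.

Let $\lambda=q_kf_k/\sigma_k$. Over the first $n$ requests, the expected average
cost of the policy minus that of the static rule is
\[
\sum_{i\le k}q_if_i(1-h_{i,n})-\sum_{i>k}q_if_ih_{i,n}
\ge\lambda\Big(\sum_{i\le k}\sigma_i-\sum_i\sigma_ih_{i,n}\Big)
\ge\lambda\,(w-G_n(Y)).
\]
The result follows from (\ref{eq:upa}) and (\ref{eq:upb}). \qed

In summary, with finite variances, a replacement algorithm that spends more than
$\lceil\kappa\rceil$ slots on its own bookkeeping cannot outperform the static
frequency rule with the same total memory, however large the cache. With infinite
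variance, adaptivity can be worth an unbounded number of slots, and a policy that
reacts to runs of a fixed length achieves the extremal growth. Both statements
assume that the marginal popularities are known. Also, $W(x)$ is a worst case
over kernels, which may depend on $x$; for a particular popularity law,
adaptivity can be worth less.

\section{Proofs of Lemmas \ref{lem:g} and \ref{lem:avg}}
\label{sec:proofs}

Since the embedded chain is finite and irreducible, the equation
\begin{equation}
\label{eq:emb}
u(r)-\sum_sp_{rs}u(s)=f(r),\qquad1\le r\le M,
\end{equation}
has a solution $u$ whenever $\sum_r\nu_rf(r)=0$.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:g}:} Solve (\ref{eq:emb}) coordinatewise
for the vector function $f(r)=\mu_r\chi_r$, and put
\[
\hat g(t)\eqdef(T_{j+1}-t)\chi_{\zeta_j}+u(\zeta_{j+1}),\qquad T_j\le t<T_{j+1}.
\]
This process is stationary. It is integrable because
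$\E T_1=\sum_r\nu_r\E H_r^2/(2\mu)<\infty$. For $t\ge0$,
\[
\int_0^t\chi_{J_s}ds+\hat g(t)-\hat g(0)=\sum_{j\ge1}1[T_j\le t]
\big((T_{j+1}-T_j)\chi_{\zeta_j}+u(\zeta_{j+1})-u(\zeta_j)\big).
\]
Given ${\cal H}_j$, the last bracket has mean zero and uniformly bounded absolute
mean. Moreover, $\sum_{j\ge1}\Pr[T_j\le t]=t/\mu$. Hence the left-hand side has
conditional mean zero given ${\cal F}_0$. We integrate against $e^{-t}dt$, which
is the law of $\tau_1$, and use
$\int_0^\infty e^{-t}\int_0^t\chi_{J_s}ds\,dt=\int_0^\infty e^{-s}\chi_{J_s}ds$.
The result is
\[
\E[\xi_1+\hat g(\tau_1)-\hat g(0)\,|\,{\cal F}_0]=0.
\]
So the stationary, centered sequence
$g_n\eqdef\E[\hat g(\tau_n)|{\cal F}_n]-\E\hat g(0)$ satisfies
(\ref{eq:poisson}).

To identify $g_0$ with (\ref{eq:g}), let $0<a<1$. The densities of $\tau_k$,
$k\ge1$, weighted by $(1-a)^{k-1}$, sum to $e^{-at}$. By (\ref{eq:poisson}),
\[
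\int_0^\infty e^{-at}\E[\chi_{J_t}|{\cal F}_0]\,dt
=\sum_{k\ge1}(1-a)^{k-1}\E[\xi_k|{\cal F}_0]
=g_0-\E\Big[a\sum_{k\ge1}(1-a)^{k-1}g_k\,\Big|\,{\cal F}_0\Big].
\]
By the mean ergodic theorem, the last term tends to zero in $L^1$ as
$a\downarrow0$. Thus $g$ exists and equals $g_0$.

Next, let $\omega_t=\ip v{\chi_{J_t}}$. Using $\E g=0$ and the stationarity of
$J$, we get
\[
v^T\Gamma v=\E[\omega_0\ip vg]
=\lim_{a\downarrow0}\int_0^\infty e^{-at}\E[\omega_0\omega_t]\,dt
=\lim_{a\downarrow0}a\,\E\Big[\Big(\int_0^\infty e^{-at}\omega_t\,dt\Big)^2\Big]
\ge0.
\]

Finally, let $J$ be a Markov chain. Write $\Gamma^a_{rs}$ for the integral in
(\ref{eq:g}) on $\{X_0=r\}$, and let $T$ be the time to reach $s$ from $r$. The
strong Markov property gives
\[
\Gamma^a_{rs}=-\E\int_0^Te^{-at}dt+\E[e^{-aT}]\,\Gamma^a_{ss}.
\]
Letting $a\downarrow0$ shows that $g(s)=\Gamma_{ss}-m_{rs}$ on $\{X_0=r\}$. \qed

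\noindent{\bf Proof of Lemma~\ref{lem:avg}:} Let $u$ solve (\ref{eq:emb}), so
that $f(\zeta_j)=\E[u(\zeta_j)-u(\zeta_{j+1})|{\cal H}_j]$. Then
\[
\sum_{j=1}^\ell\E[U_jf(\zeta_j)]=\sum_{j=1}^\ell\E[(U_{j+1}-U_j)u(\zeta_{j+1})]
+\E[U_1u(\zeta_1)-U_{\ell+1}u(\zeta_{\ell+1})].
\]
The last term is bounded in $\ell$, and $\E N_j\le\max_r\mu_r$. The claim follows
with $b_f=\max_r|u(r)|\max_r\mu_r$. \qed

\end{document}
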